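\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[a4paper,total={6in,9in}]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{algorithm}{Algorithm}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Identification of Deep Networks with Arbitrary Wiring\\
and Unknown Activations from Inverse Hessians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sum of $m\le d$ ridge functions on $\R^d$ with linearly independent weights $a_i$ can be
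identified from its Hessians, even when the profiles $g_i$ are unknown. We prove that this
remains true when the neurons also feed into each other along an arbitrary unknown acyclic
graph, so that neuron $i$ receives $z_i=\ip{a_i}{x}+\sum_{j<i}c_{ij}g_j(z_j)$. The class contains
residual, densely connected and unrolled recurrent networks with independent input weights,
of any depth up to $d$. The weights need not be generic, random or incoherent. The key fact is
that the \emph{inverse} Hessians of such a network lie in a linear space of dimension at most
$3m$, whatever the depth. From this space we recover all weights in polynomial time, using
$O(dm+m^3)$ nonadaptive point evaluations, and then all activation functions, with an error
bound in the uniform norm. Under explicit conditioning bounds, the recovery tolerates inverse
polynomial noise at any fixed depth and needs polynomially many digits at every depth. We also
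show that no other feed-forward network with at most $m$ neurons computes the same function.
Up to affine changes, exactly three nonlinear analytic activations have to be excluded: $t^2$,
$e^t$ and $\log(1+e^t)$. For each of them uniqueness fails.
\end{abstract}

{\bf AMS subject classification (MSC 2020):} 68T07, 65D15, 15A69, 68Q32

\tableofcontents

\section{Introduction and main results}

\subsection{Introduction}

Which neural networks can be reconstructed from their values, and at what cost? For one hidden
layer, Fornasier, Vyb\'\i ral and Daubechies \cite{FVD} gave an answer that requires no knowledge
of the activation functions. They showed that a nondegenerate sum
$\sum_{i=1}^m g_i(\ip{a_i}{x})$ with linearly independent $a_i\in\R^d$ can be recovered stably from
polynomially many samples, and that second derivatives are enough. Their method rests on one
fact: all Hessians lie in the $m$-dimensional span of the matrices $a_i\otimes a_i$. This fact is
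lost as soon as one neuron feeds into another.

In this paper we keep the independence of the $a_i$ and allow all feed-forward connections
between the neurons. A \emph{network} with $m$ neurons is a representation
\begin{equation}\label{eq:net}
f(x)=u_0+\ip{u}{x}+\sum_{i=1}^m w_i\,g_i(z_i(x)),\qquad
z_i(x)=\ip{a_i}{x}+\sum_{j<i}c_{ij}\,g_j(z_j(x)),
\end{equation}
where $x\in\R^d$ and $g_i\in C^2(\R)$. Biases can be absorbed into the $g_i$. The weights, the
activations, the pattern of connections and the order of the neurons are all unknown.

For example, a residual network $h_0=x$, $h_\ell=h_{\ell-1}+U_\ell\, g(V_\ell h_{\ell-1})$,
$f=\ip{u}{h_L}$ has the form \eqref{eq:net}, the $a_i$ being the rows of $V_1,\dots,V_L$. So does
a densely connected network. So does a recurrent network $h_\ell=g(Ux^{(\ell)}+Wh_{\ell-1})$ as a
function of its input sequence. In the last case the $a_i$ are independent, for sequences of any
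length, as soon as $U$ has full row rank.

We write $A\in\R^{m\times d}$ for the matrix with rows $a_i^T$, and $C=(c_{ij})$ for the strictly
lower triangular matrix with columns $c_1,\dots,c_m$. Thus $z=Ax+Cg(z)$. If $c_{ij}\ne0$, then $j$
is a \emph{parent} of $i$ and $i$ is a \emph{child} of $j$. A \emph{source} is a neuron without
parents. The \emph{level} $\ell(i)$ is the number of neurons on a longest path ending at $i$, and
the \emph{depth} is $L=\max_i\ell(i)$. We use $\|\cdot\|$ for the Euclidean and spectral norms,
$\sigma_k$ for the $k$-th singular value, $A^+$ for the pseudoinverse, $B_1^d$ for the unit ball,
and $x\otimes y=xy^T$.

\subsection{Deep networks and entangled weights}

Differentiation was used to identify ridge functions and shallow networks in
\cite{BP,FSV,JSA,FVD}. The method of \cite{FVD} was carried to two hidden layers in \cite{FKR} and
to deep pyramidal networks in \cite{FFKR}. These papers observe that the Hessian at $x$ is a
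combination of the matrices $v_i(x)\otimes v_i(x)$, where $v_i=\nabla z_i$ are the
\emph{entangled weights}. Since $v_i$ moves with $x$, the span of these matrices is found only
approximately. The assignment of neurons to layers and the recovery of the remaining parameters
are left to heuristics.

When the activation is known, uniqueness theorems for deep networks go back to Fefferman
\cite{Fef}. We refer to \cite{VB} for general graphs, and to \cite{KMMM,DMK} for recent results on
plain and residual polynomial networks. Reconstruction methods for ReLU networks \cite{RK,CJM}
use the kinks of the activation. Tang, Chen, Ding and Fang \cite{TCDF} recover deep networks with
a known even monomial activation and nonnegative upper weights from $d^{L^2+O(L)}$ queries.
Compositions with unknown activations are studied by tensor methods in \cite{DUDI}. These works
treat architectures that ours does not, but none of them proves recovery in polynomial time at
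unbounded depth with unknown activations.

Two other lines of work are close to ours. If $A=I$ is known, each neuron can be excited
separately. This resembles learning by value injection \cite{AACW} and the full excitation model
of Vizuete and Hendrickx \cite{VH}, who prove identifiability of unknown nonlinearities on a known
graph. Our main difficulty is that $A$ is unknown. Second, peeling an acyclic graph by means of
Hessians is an idea from causal discovery \cite{Rol,WZU}, where it is applied to log-densities.

\subsection{Outline of the approach}

\begin{itemize}
\item[1.] ({\bf Dimensionality reduction}) We remove the symmetries of \eqref{eq:net} by a normal
form and pass to $d=m$ by restricting $f$ to a random subspace (Section \ref{sec:red}).

\item[2.] ({\bf Principal inverse Hessian subspace}) For $d=m$, the deep map $x\mapsto z$ has the
shallow inverse $x=A^{-1}(z-Cg(z))$. Hence the graph of $f$ is a Minkowski sum of $m$ plane curves.
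It follows that the inverse Hessians, bordered by the gradients, lie in a fixed space of dimension
at most $3m$. We show that $3m$ random points span it (Section \ref{sec:inv}).

\item[3.] ({\bf Individual weight recovery}) We keep the matrices of this space that annihilate
the normal to the graph at a given point. The weight of every source then becomes a common
eigenvector, and a second point rules out all other candidates. Restricting the data to the
orthogonal complement of the sources removes one level without new samples. After $L$ rounds, two
triangular factorizations give all the weights (Section \ref{sec:weights}). We bound the errors in
Section \ref{sec:stab}.

\item[4.] ({\bf Identification of activation functions}) We follow each of the $m$ plane curves
along the graph, at the cost of one evaluation per interpolation node (Section \ref{sec:act}).
\end{itemize}

\subsection{Main results of the paper}

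Put $\psi_i=(1,\,g_i',\,(g_i')^2,\,g_i''):\R\to\R^4$.

\begin{dfn}
The network \eqref{eq:net} is \emph{admissible} if
\begin{itemize}
\item[(A1)] $a_1,\dots,a_m$ are linearly independent;
\item[(A2)] every neuron $j$ is used, i.e., it has a child or $w_j\ne0$;
\item[(A3)] for every $i$ and every $\theta\in\R^4\setminus\{0\}$, we have
$\ip{\theta}{\psi_i}\neq0$ almost everywhere.
\end{itemize}
\end{dfn}

Condition (A3) holds for $\tanh$, the logistic function, $\arctan$, $\sin$, GELU, SiLU and all
polynomials of degree at least three, see Theorem \ref{thm:unique}(ii). For error bounds we need a
quantitative version of admissibility.

\begin{dfn}
Let $b\ge2$ and $r\ge1$. An admissible network is \emph{$(b,r)$-conditioned} if
\begin{itemize}
\item[(B1)] $\|u\|,\|A\|\le b$, $\sigma_m(A)\ge1/b$, and all nonzero $|c_{ij}|$, $|w_i|$ lie in
$[1/b,b]$;
\item[(B2)] $g_i\in C^3(\R)$ and $|g_i'|,|g_i''|,|g_i'''|\le b$;
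\item[(B3)] for all unit vectors $\theta$ and all $\eta>0$, the set
$\{t\in z_i(B_1^d):|\ip{\theta}{\psi_i(t)}|\le\eta\}$ has measure at most $b\,\eta^{1/r}$.
\end{itemize}
\end{dfn}

For instance, for $g=\tanh$ the components of $\psi$ are independent polynomials of degree at most
four in $g$. If the arguments of $\tanh$ stay in $[-R,R]$ on $B_1^d$, then (B3) holds with $r=4$
and $b=O(e^{2R})$. Throughout, constants implied by $O(\cdot)$ depend on $r$ at most.

Two networks are \emph{equivalent} if they have the same number of neurons and, after a
permutation,
\begin{equation}\label{eq:equiv}
\tilde z_i=\alpha_iz_i+{\rm const},\qquad
\tilde g_i(\tilde z_i)=\beta_ig_i(z_i)+\gamma_iz_i+{\rm const},\qquad\alpha_i\beta_i\ne0,
\end{equation}
as functions on $\R^d$. Such changes can always be compensated in the weights, so no method can
detect them. We show in Section \ref{sec:red} that $f$ has an equivalent \emph{normal form} at a
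typical point $x_0$,
\begin{equation}\label{eq:nf}
\begin{gathered}
f(x)=f(x_0)+\ip{\nabla f(x_0)}{x-x_0}+\sum_{i=1}^m g_i(z_i),\\
z=A(x-x_0)+Cg(z),\qquad g_i(0)=g_i'(0)=0.
\end{gathered}
\end{equation}
In the next theorem its rows $a_i$ have unit length, and recovery is understood up to the order of
the neurons and the signs of the $z_i$.

\begin{thm}\label{thm:main}
Let $f$ be an admissible network on $\R^d$ with $m$ neurons and depth $L$. Assume that $m$ is known.
\begin{itemize}
\item[(i)] From the gradients and Hessians of $f$ at $3m$ random points
$x_0,\dots,x_{3m-1}\in B_1^d$, Algorithm \ref{alg:weights} computes almost surely the weights $A,C$
of the normal form at $x_0$.

\item[(ii)] Let $f$ be $(b,r)$-conditioned, with $b,r,L$ known, and let
$0<\delta,\varepsilon<1/2$. There is
\[
K=(db/\delta)^{O(L^3)}
\]
with the following property. Run on finite differences with step $\varepsilon/K$, the algorithm uses
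\[
O\bigl(dm+m^3+m^2\log(1/\delta)\bigr)
\]
evaluations of $f$ at points chosen in advance. If each evaluation has error at most
$(\varepsilon/K)^3$, then with probability at least $1-\delta$ it obtains $\hat A,\hat C,\hat u$
with
\begin{equation}\label{eq:err}
\|\hat A-A\|\le\varepsilon,\qquad\|\hat C-C\|\le\varepsilon,\qquad
\|\hat u-\nabla f(x_0)\|\le\varepsilon .
\end{equation}

\item[(iii)] In the situation of (ii), let $M\ge2$ be a known bound for $\|C\|$, $\|A^+\|$ and the
suprema of $|g_i'|$, $|g_i''|$, $\|\nabla z_i\|$, $\|\nabla^2f\|$ in the normal form. If
\eqref{eq:err} holds and $\varepsilon\le(mM)^{-O(1)}$, then Algorithm \ref{alg:act} uses
$O(mM\varepsilon^{-1/2})$ further evaluations and returns a network $\hat f$ with $m$ neurons and
\[
\|f-\hat f\|_{L_\infty(B_1^d)}\le(mM)^{O(1)}\varepsilon .
\]
\end{itemize}
The algorithms use real arithmetic and matrix decompositions. The number of these operations is
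polynomial in $d$ and in the number of samples.
\end{thm}

The number of samples in (ii) does not depend on the depth. It has the same order as the cost of
the $m$ gradients and $m$ Hessians that the method of \cite{FVD} needs for one hidden layer. Depth
enters only through the precision, which is $O(L^3\log(db/\delta)+\log(1/\varepsilon))$ digits.

Our second result compares an admissible network with completely arbitrary ones.

\begin{thm}\label{thm:unique}
\begin{itemize}
\item[(i)] Let $f$ be an admissible network with $m$ neurons. Every network \eqref{eq:net} with at
most $m$ neurons that computes the same function is equivalent to it.
\item[(ii)] A non-affine real analytic $g:\R\to\R$ violates (A3) if and only if
$g(t)=\alpha h(\beta t+\gamma)$ plus an affine function, where $h(t)$ is $t^2$, $e^t$ or
$\log(1+e^t)$. For each of these three functions, the conclusion of (i) fails for a two-neuron
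network with that activation which satisfies (A1) and (A2).
\end{itemize}
\end{thm}

\begin{rem}
Condition (A1) forces $m\le d$. It also excludes plain multilayer perceptrons, in which $a_i=0$
beyond the first layer. We use active sampling only, and the queries in Theorem \ref{thm:main}(iii)
are adaptive and may leave $B_1^d$. We do not know whether $K$ has to grow exponentially with $L$.
\end{rem}

\section{Normal form and dimensionality reduction}\label{sec:red}

Let $D=\diag(g_i'(z_i))$. We define the \emph{sensitivities} $\lambda_j$ by the backpropagation rule
\begin{equation}\label{eq:lambda}
\lambda_j=w_j+\sum_{i>j}c_{ij}\,g_i'(z_i)\,\lambda_i,\qquad\text{i.e.,}\qquad
\lambda^T=w^T(I-DC)^{-1}.
\end{equation}
As a function of $z$, the sensitivity $\lambda_j$ depends only on those $z_i$ for which $i$ is a
proper descendant of $j$.

\begin{lem}\label{lem:nf}
Let $z^0,D_0,\lambda^0$ be the values of $z,D,\lambda$ at $x_0$, and suppose that all
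$\lambda_i^0\ne0$. Then $f$ has the equivalent representation \eqref{eq:nf} with neurons
$\tilde z=z-z^0$ and
\begin{gather*}
\tilde A=(I-CD_0)^{-1}A,\qquad\tilde C=(I-CD_0)^{-1}C\,\diag(\lambda^0)^{-1},\\
\tilde g_i(t)=\lambda_i^0\bigl[g_i(z_i^0+t)-g_i(z_i^0)-g_i'(z_i^0)t\bigr].
\end{gather*}
\end{lem}

\begin{proof}
We have $g(z)-g(z^0)=D_0\tilde z+\diag(\lambda^0)^{-1}\tilde g(\tilde z)$. Insert this into
$\tilde z=A(x-x_0)+C(g(z)-g(z^0))$ to get $\tilde z=\tilde A(x-x_0)+\tilde C\tilde g(\tilde z)$.
Consequently $f$ is an affine function of $x$ plus
\[
w^T\bigl[I+D_0(I-CD_0)^{-1}C\bigr]\diag(\lambda^0)^{-1}\tilde g(\tilde z).
\]
The bracket equals $(I-D_0C)^{-1}$, so this is $\sum_i\tilde g_i(\tilde z_i)$ by
\eqref{eq:lambda}. The sum vanishes at $x_0$ together with its gradient, which determines the
affine part.
\end{proof}

Multiplying each $\tilde z_i$ by a nonzero constant preserves the form \eqref{eq:nf}. It rescales
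the rows of $\tilde A$ and $\tilde C$. We use this freedom below and normalize the rows at the end.

\begin{lem}[Reduction to $m$ dimensions]\label{lem:red}
Let $f$ be admissible. Let $G\in\R^{d\times m}$ have independent standard Gaussian entries, and put
$\Omega=G(G^TG)^{-1/2}$ and $f_\Omega(y)=f(\Omega y)$.
\begin{itemize}
\item[(i)] Almost surely $f_\Omega$ is an admissible network on $\R^m$. If $f$ is
$(b,r)$-conditioned, then $f_\Omega$ is $((db/\delta)^{O(1)},r)$-conditioned with probability at
least $1-\delta$.
\item[(ii)] Let $x_0=\Omega y_0$ and $H=\nabla^2f(x_0)$, and suppose that $\Omega^TH\Omega$ is
invertible. If $A',C'$ are the weights of a normal form of $f_\Omega$ at $y_0$, then
$A'(\Omega^TH\Omega)^{-1}\Omega^TH$ and $C'$ are those of a normal form of $f$ at $x_0$.
\end{itemize}
\end{lem}

\begin{proof}
(i) Passing to $f_\Omega$ replaces $A$ by $A\Omega$ and $u$ by $\Omega^Tu$. As $\Omega$ is an
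isometry, only $\sigma_m(A\Omega)$ needs attention. Let $V$ be an orthonormal basis of the row space
of $A$. Then $\sigma_m(A\Omega)\ge\sigma_m(A)\sigma_m(V^TG)/\|G\|$. The matrix $V^TG$ is square and
Gaussian, so each column has distance $|N(0,1)|$ from the span of the others. Hence
$\Prob(\sigma_m(V^TG)\le t)\le m^{3/2}t$. We conclude with $\mathbb E\|G\|^2\le dm$ and Markov's
inequality.

(ii) Up to an affine term, $f$ is a function of $Ax$. Thus $H=A^TH'A$ for some $H'$, and
$(\Omega^TH\Omega)^{-1}\Omega^TH=(A\Omega)^{-1}A$. By Lemma \ref{lem:nf}, the two normal forms have
the same $C$, and their input matrices are $XA\Omega$ and $XA$ with the same $X$.
\end{proof}

\section{Principal inverse Hessian subspace}\label{sec:inv}

In Sections \ref{sec:inv}--\ref{sec:stab} we assume $d=m$ and $A$ invertible, unless we say
otherwise.

\subsection{The graph of a network is a sum of plane curves}

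The map $x\mapsto z$ is a $C^2$ diffeomorphism of $\R^m$ with inverse $x=A^{-1}(z-Cg(z))$. We regard
all quantities as functions of $x$ or of $z$, as convenient. Put
\[
T=\frac{\partial x}{\partial z}=A^{-1}(I-CD),\qquad J=T^{-1},\qquad
\mu_i=\lambda_i\,g_i''(z_i),\qquad\Lambda=\diag(\mu_i).
\]
The determinant of $T$ is constant. Its columns $t_i$ are dual to the entangled weights
$v_i=\nabla z_i$, which are the rows of $J$. We also introduce the \emph{constant} vectors
\begin{equation}\label{eq:pq}
p_i=\bigl(A^{-1}e_i,\ \ip{u}{A^{-1}e_i}\bigr),\qquad
q_i=w_ie_{m+1}-\sum_{k>i}c_{ki}\,p_k
\end{equation}
in $\R^{m+1}$. With them, \eqref{eq:net} reads
\begin{equation}\label{eq:graph}
(x,f(x))=u_0e_{m+1}+\sum_{i=1}^m\bigl(z_i\,p_i+g_i(z_i)\,q_i\bigr).
\end{equation}
No composition is left in this formula. In classical language, the graph of $f$ is a translation
hypersurface in the sense of Lie, cf.\ \cite{Lit}. Its tangent vectors and its normal are
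\[
\tau_i=p_i+g_i'(z_i)q_i=\bigl(t_i,\ip{\nabla f}{t_i}\bigr),\qquad n=(-\nabla f,1).
\]
Where $H=\nabla^2f$ is invertible, we define the \emph{bordered inverse Hessian}
\[
P=\begin{pmatrix}I\\ \nabla f^T\end{pmatrix}H^{-1}\begin{pmatrix}I&\nabla f\end{pmatrix}
\in\R^{(m+1)\times(m+1)} .
\]

\begin{lem}\label{lem:struct}
We have $\ip{n}{q_i}=\lambda_i$ and $H=J^T\Lambda J$. If $H$ is invertible, then
\begin{equation}\label{eq:P}
P=\sum_{i=1}^m\frac{\tau_i\otimes\tau_i}{\mu_i}
=\sum_{i=1}^m\frac{p_i\otimes p_i+g_i'(z_i)\,(p_i\otimes q_i+q_i\otimes p_i)
+g_i'(z_i)^2\,q_i\otimes q_i}{\mu_i}.
\end{equation}
\end{lem}

\begin{proof}
From $\ip{n}{\tau_k}=0$ we get $\ip{n}{p_k}=-g_k'(z_k)\ip{n}{q_k}$. By \eqref{eq:pq}, the numbers
$\ip{n}{q_i}$ therefore satisfy the recursion \eqref{eq:lambda}. Differentiating $\ip{n}{\tau_i}=0$
with respect to $z_j$ gives
\[
-\ip{Ht_j}{t_i}+\delta_{ij}\,g_i''(z_i)\ip{n}{q_i}=0,
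\]
that is, $T^THT=\Lambda$. Thus $H^{-1}=\sum_i\mu_i^{-1}t_i\otimes t_i$, and \eqref{eq:P} follows.
\end{proof}

The identity $H=J^T\Lambda J$ is the entangled weight formula of \cite{FKR,FFKR}. We shall exploit
\eqref{eq:P} instead. It places every $P(x)$ in the fixed space
\[
\mathcal S=\operatorname{span}\{p_i\otimes p_i,\ \ p_i\otimes q_i+q_i\otimes p_i,\ \
q_i\otimes q_i:\ i=1,\dots,m\}.
\]
These $3m$ generators may be linearly dependent, and we make no assumption about them.

\subsection{Regular samples}

Let $\varphi(x)\in\R^{3m}$ be the vector of coefficients in \eqref{eq:P}, with entries
$g_i'(z_i)^e/\mu_i$ for $i=1,\dots,m$ and $e=0,1,2$.

\begin{dfn}
Points $x_0,\dots,x_{N-1}$ form a \emph{$\kappa$-regular sample} if, for all $i$,
\begin{itemize}
\item[(R1)] $|\lambda_i|\ge1/\kappa$ and $|g_i''(z_i)|\ge1/\kappa$ at every $x_k$;
\item[(R2)] the matrix $\Phi=(\varphi(x_0)|\dots|\varphi(x_{N-1}))$ satisfies
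$\sigma_{3m}(\Phi)\ge1/\kappa$;
\item[(R3)] $|g_i'(z_i(x_0))-g_i'(z_i(x_1))|\ge1/\kappa$.
\end{itemize}
The sample is \emph{regular} if it is $\kappa$-regular for some $\kappa$.
\end{dfn}

Condition (R2) implies that the matrices $P(x_k)$ span $\mathcal S$. It corresponds to the rank
assumption on the Hessians in \cite{FVD}. Here it holds for all admissible weights.

\begin{prop}\label{prop:reg}
For an admissible network, $N\ge3m$ independent uniform points of $B_1^m$ form a regular sample
almost surely.
\end{prop}

\begin{proof}
By (A3) and Fubini's theorem we have the following principle.
\begin{itemize}
\item[$(\ast)$] If $\theta$ is a measurable $\R^4$-valued function of the coordinates of $z$ other
than $z_i$, then $\ip{\theta}{\psi_i(z_i)}\ne0$ at almost every $z$ at which $\theta\ne0$.
\end{itemize}
This gives $g_i''(z_i)\neq0$ almost everywhere, and also (R3) after conditioning on $x_0$.

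We show by downward induction that $\lambda_j\ne0$ almost everywhere. If $j$ has no child, then
$\lambda_j=w_j\ne0$ by (A2). Otherwise, let $i$ be its child of smallest index. Then
\begin{equation}\label{eq:child}
\lambda_j=c_{ij}\lambda_i\,g_i'(z_i)+R,
\end{equation}
where $\lambda_i$ and $R$ do not depend on $z_i$, and $(\ast)$ applies.

For (R2), view $\pi\in\R^{3m}\setminus\{0\}$ as a list of polynomials $\pi_1,\dots,\pi_m$ of degree
at most two, so that
\begin{equation}\label{eq:pi}
\ip{\pi}{\varphi}=\sum_{j=1}^m\frac{\pi_j(g_j'(z_j))}{\lambda_j\,g_j''(z_j)}.
\end{equation}
Let $i$ be the smallest index with $\pi_i\ne0$. The sum $R'$ of the terms with $j>i$ does not depend
on $z_i$. Therefore
\[
\mu_i\ip{\pi}{\varphi}=\pi_i(g_i'(z_i))+R'\lambda_i\,g_i''(z_i)
\]
is nonzero almost everywhere, by $(\ast)$. So $\varphi(x_k)$ almost surely avoids any given proper
subspace, and each new column raises the rank of $\Phi$ until it reaches $3m$.
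\end{proof}

\section{Identification of weights}\label{sec:weights}

\subsection{Characterization of the sources}

We denote by $Q^\circ$ the upper left $m\times m$ block of a matrix $Q$. For $\gamma\in\R^N$ and
$k\in\{0,1\}$, put
\begin{equation}\label{eq:QEM}
Q(\gamma)=\sum_{l=0}^{N-1}\gamma_lP(x_l),\qquad E_k\gamma=Q(\gamma)\,n(x_k),\qquad
M_k(\gamma)=H(x_k)\,Q(\gamma)^\circ .
\end{equation}
These linear maps are computed from the sampled gradients and Hessians alone. The positions of the
sample points are not used.

\begin{thm}\label{thm:source}
Suppose that all $H(x_l)$ are invertible.
\begin{itemize}
\item[(i)] If $s$ is a source, then $a_s$ is an eigenvector of $M_k(\gamma)$ for $k=0,1$ and all
$\gamma\in\ker E_k$.
\item[(ii)] If the sample is regular, then every common eigenvector of these matrices is a multiple
of $a_s$ for some source $s$.
\end{itemize}
\end{thm}

\begin{proof}
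(i) Let $\bar a_s=(a_s,0)$. By \eqref{eq:pq}, $\ip{\bar a_s}{p_i}=\delta_{si}$ and
$\ip{\bar a_s}{q_i}=-c_{si}=0$ for all $i$. Hence every matrix of $\mathcal S$ maps $\bar a_s$ into
the span of $p_s$ and $q_s$. Evaluating all functions at $x_k$, we may write
$Q(\gamma)\bar a_s=\alpha\tau_s+\beta q_s$. The inner product with $n$ gives
$\beta\lambda_s=\ip{E_k\gamma}{\bar a_s}$, and $\lambda_s\neq0$ because $H$ is invertible. Moreover
$Ht_s=\mu_sv_s=\mu_sa_s$. With $q_s^\circ$ denoting the first $m$ coordinates of $q_s$, we obtain for
every $\gamma$
\begin{equation}\label{eq:almost}
M_k(\gamma)a_s=\alpha\mu_s\,a_s+\frac{\ip{E_k\gamma}{\bar a_s}}{\lambda_s}\,Hq_s^\circ .
\end{equation}
The last term vanishes on $\ker E_k$.

(ii) Fix $k$ and evaluate again at $x_k$. By (R2), there is $\gamma^{(i)}$ such that
$\Phi\gamma^{(i)}$ equals $(1,g_i'(z_i),g_i'(z_i)^2)$ in block $i$ and zero elsewhere. Then
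\begin{equation}\label{eq:rep}
Q(\gamma^{(i)})=\tau_i\otimes\tau_i,\qquad E_k\gamma^{(i)}=0,\qquad
M_k(\gamma^{(i)})=\mu_i\,v_i\otimes t_i .
\end{equation}
Let $v$ be a common eigenvector and choose $i$ with $\ip{t_i}{v}\ne0$. By \eqref{eq:rep}, $v$ is
parallel to $v_i(x_k)$. Using both values of $k$, we find $i,j$ such that $v$, $v_i(x_0)$ and
$v_j(x_1)$ are parallel.

Now expand $v_i=a_i+\sum_{l<i}c_{il}g_l'(z_l)v_l$ in the basis $a_1,\dots,a_m$. The last nonzero
coefficient is that of $a_i$, and it equals one. Hence $i=j$ and $v_i(x_0)=v_i(x_1)$. If $i$ had
parents and $l$ were the one of largest index, the coefficient of $a_l$ would be $c_{il}g_l'(z_l)$.
By (R3) it takes different values at $x_0$ and $x_1$. So $i$ is a source, and $v_i=a_i$.
\end{proof}

We find the common eigenvectors by diagonalizing one random member of the family, as in Jennrich's
algorithm \cite{LRA}, and testing the candidates. The parameter $\eta\ge0$ below is the accuracy of
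the data. In this section $\eta=0$.

\begin{algorithm}\label{alg:source}
\leavevmode
\begin{itemize}
\item Form $E_k$ and $M_k$ from the given gradients and Hessians by \eqref{eq:QEM}.
\item If $\eta>0$, put $Y_k=(I+\eta^{-2}E_k^TE_k)^{-1/2}$. If $\eta=0$, let $Y_k$ be the orthogonal
projection onto $\ker E_k$.
\item Draw a standard Gaussian $\omega\in\R^N$. For each simple real eigenvalue of $M_0(Y_0\omega)$,
compute a unit eigenvector $v$.
\item Return those $v$ for which
\[
\rho(v):=\max_{k=0,1}\ \max_{\|y\|\le1}\ \bigl\|(I-v\otimes v)\,M_k(Y_ky)\,v\bigr\|\le\sqrt\eta .
\]
\end{itemize}
\end{algorithm}

The inner maximum is the spectral norm of an $m\times N$ matrix. On exact data from a regular
sample, the algorithm almost surely returns exactly one vector $\pm a_s/\|a_s\|$ for each source.
Indeed, by \eqref{eq:rep} some $\omega$ gives $M_0(Y_0\omega)=\sum_i i\,v_i\otimes t_i$, which has
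simple spectrum. So the discriminant of the characteristic polynomial is a nonzero polynomial in
$\omega$, the spectrum is almost surely simple, and Theorem \ref{thm:source} applies.

\subsection{Removing a level}

\begin{lem}\label{lem:peel}
Let $S$ be a set of sources, and let the columns of $U$ be an orthonormal basis of
$\{a_s:s\in S\}^\perp$. Let $f^\flat$ be the network on $\R^{m-|S|}$ obtained by deleting the neurons
in $S$ and replacing $a_i,u$ by $U^Ta_i,U^Tu$. Its input matrix $A^\flat$ has smallest singular
value at least $\sigma_m(A)$. For every $x$ there is a point $x^\flat$ with
\[
\nabla f^\flat(x^\flat)=U^T\nabla f(x),\qquad\nabla^2f^\flat(x^\flat)=U^TH(x)U .
\]
If $(x_k)$ is $\kappa$-regular for $f$, then $(x_k^\flat)$ is $\kappa$-regular for $f^\flat$.
\end{lem}

\begin{proof}
The rows of $AU$ indexed by $S$ vanish and the others form $A^\flat$. So
$\|A^\flat y\|=\|AUy\|\ge\sigma_m(A)\|y\|$. Define $x^\flat$ by
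\[
(A^\flat x^\flat)_i=\ip{a_i}{x}+\sum_{s\in S}c_{is}g_s(z_s(x)),\qquad i\notin S .
\]
The neurons in $S$ are constant on $x+\operatorname{range}(U)$. By induction on $i\notin S$ we get
$z_i(x+Uy)=z_i^\flat(x^\flat+y)$ for all $y$. Hence $f(x+Uy)-f^\flat(x^\flat+y)$ is constant in $y$,
which gives the two formulas. A source is not a descendant of any other neuron, so the remaining
$\lambda_i$ are unchanged. Thus (R1) and (R3) persist, and $\Phi$ only loses rows.
\end{proof}

If $S$ contains all sources, then every remaining level drops by one.

\subsection{Recovery of all weights}

After $L$ rounds we shall know coordinates in which $A$ is lower triangular. In such coordinates two
Hessians determine all the weights.

\begin{lem}\label{lem:ldl}
Suppose that $A$ is lower triangular and that $H(x_0),H(x_1)$ are invertible. For $k=0,1$ there is a
unique factorization $H(x_k)^{-1}=T_k\Delta_kT_k^T$ with $T_k$ unit lower triangular and $\Delta_k$
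diagonal. Put
\[
D_1=\diag\bigl(T_1^T(\nabla f(x_1)-\nabla f(x_0))\bigr).
\]
The weights $A',C'$ of a suitably scaled normal form at $x_0$ satisfy
\begin{equation}\label{eq:AC}
A'=T_0^{-1},\qquad C'D_1=I-T_0^{-1}T_1 .
\end{equation}
If (R3) holds, then $D_1$ is invertible.
\end{lem}

\begin{proof}
The matrix $\tilde A$ of Lemma \ref{lem:nf} is lower triangular with the same diagonal as $A$.
Divide $\tilde z_i$ by $A_{ii}$, and apply Lemma \ref{lem:struct} to the resulting normal form. It
gives $H^{-1}=T\Lambda^{-1}T^T$, where $T=(A')^{-1}(I-C'D)$ is unit lower triangular. An invertible
matrix has at most one such factorization, so $T_k=T(x_k)$. In the normal form $D(x_0)=0$.
Differentiating \eqref{eq:nf} with respect to $z_i$ shows that $D(x_1)=D_1$. This proves
\eqref{eq:AC}. In terms of the original network,
\begin{equation}\label{eq:D1}
(D_1)_{ii}=A_{ii}\,\lambda_i(x_0)\bigl[g_i'(z_i(x_1))-g_i'(z_i(x_0))\bigr],
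\end{equation}
which is nonzero under (R3).
\end{proof}

We can now state the complete procedure for general $d\ge m$.

\begin{algorithm}\label{alg:weights}
\leavevmode
\begin{itemize}
\item Draw $\Omega$ as in Lemma \ref{lem:red} and independent uniform points
$y_0,\dots,y_{N-1}\in B_1^m$. Put $x_k=\Omega y_k$.
\item Collect the gradients and Hessians of $f_\Omega$ at all $y_k$, as well as $\nabla f(x_0)$ and
$\Omega^T\nabla^2f(x_0)$.
\item Start with the subspace $\R^m$ and repeat the following until it is trivial. Apply Algorithm
\ref{alg:source} to the data compressed to the current subspace, as in Lemma \ref{lem:peel}.
Orthonormalize the output by Gram--Schmidt, append it to a list $o_1,o_2,\dots$, and pass to its
orthogonal complement in the current subspace.
\item Compute $A',C'$ by \eqref{eq:AC} in the basis $o_1,\dots,o_m$. Return to $\R^d$ by Lemma
\ref{lem:red}(ii), and rescale the neurons so that $\|a_i\|=1$.
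\end{itemize}
\end{algorithm}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Take $N=3m$. Almost surely $f_\Omega$ is admissible and the sample is regular, by Lemma
\ref{lem:red} and Proposition \ref{prop:reg}. By Lemma \ref{lem:peel} and induction, round $\ell$
sees a regular sample of the network formed by the neurons of level at least $\ell$. It therefore
returns the directions of the projected input weights of the neurons of level $\ell$.

Number the neurons in the order in which they are found. Parents still precede their children, and
$\ip{\Omega^Ta_i}{o_j}=0$ for $j>i$. So the input matrix is lower triangular in the basis $(o_j)$,
and Lemmas \ref{lem:ldl} and \ref{lem:red}(ii) finish the proof.
\end{proof}

\section{Stability}\label{sec:stab}

We first bound $\kappa$ in terms of the network. We then show that $\kappa$ controls the error of
Algorithm \ref{alg:source}. No spectral gap is assumed for the $E_k$ or for the generators of
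$\mathcal S$.

\subsection{Conditioning of the sample}

\begin{prop}\label{prop:kappa}
Let $f$ be $(b,r)$-conditioned with depth $L$. There are $N=O(m+\log(1/\delta))$ and
$\kappa=(mb/\delta)^{O(L^2)}$ such that $N$ independent uniform points of $B_1^m$ are
$\kappa$-regular with probability at least $1-\delta$.
\end{prop}

\begin{proof}
\emph{Step 1. A quantitative form of $(\ast)$.} If $x$ is uniform on $B_1^m$, then $z$ is uniform
on $Z=z(B_1^m)$, because $\det T$ is constant. We have $\|t_i\|\le S:=2\sqrt m\,b^3$ everywhere.
Hence $Z+[0,1/(mS)]e_i$ lies in the image of the ball of radius $1+1/m$, which has volume at most
$3|Z|$. The projection of $Z$ along $e_i$ therefore has $(m-1)$-dimensional measure at most
$3mS|Z|$. By (B3) and Fubini's theorem, for $\theta$ as in $(\ast)$,
\begin{equation}\label{eq:sb}
\Prob\bigl(|\ip{\theta}{\psi_i(z_i)}|<\eta\|\theta\|\bigr)\le6m^2b^4\,\eta^{1/r}.
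\end{equation}

\emph{Step 2. Conditions (R1) and (R3).} By \eqref{eq:lambda}, $|\lambda_j|\le(2mb^2)^L$
everywhere. Let $\eta<1$ and apply \eqref{eq:sb} to \eqref{eq:child} and to $g_j''$. Outside an
event of probability $12m^3b^4\eta^{1/r}$, all $j$ satisfy $|g_j''|\ge\eta$, and all $j$ with
children satisfy $|\lambda_j|\ge\eta|\lambda_i|/b$ for their first child $i$. Neurons without
children have $|\lambda_j|\ge1/b$. Following first children, we get
\begin{equation}\label{eq:low}
|g_j''(z_j)|\ge\eta,\qquad|\lambda_j|\ge(\eta/b)^L\qquad\text{for all }j.
\end{equation}
A union bound over the sample gives (R1) with $\kappa=(mb/\delta)^{O(L)}$. Condition (R3) follows
from \eqref{eq:sb} after conditioning on $x_0$.

\emph{Step 3. A small ball estimate for \eqref{eq:pi}.} By \eqref{eq:low}, we can choose
$\Theta=(mb)^{O(L)}$, $\Theta\ge1$, such that with probability at least $3/4$
\begin{equation}\label{eq:good}
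|\mu_j|\le\Theta,\qquad\Bigl|\frac{\pi_j(g_j'(z_j))}{\mu_j}\Bigr|\le\Theta\|\pi_j\|
\qquad\text{for all $j$ and all $\pi$,}
\end{equation}
and such that the right side of \eqref{eq:sb} is at most $1/4$ for $\eta=1/\Theta$.

Fix a unit vector $\pi$. Put $\Xi=2m\Theta^3$ and let $i$ maximize $\Xi^{-\ell(i)}\|\pi_i\|$. Then
\[
\|\pi_i\|\ge\Xi^{-L}/\sqrt m,\qquad\text{and}\qquad
\|\pi_j\|\le\|\pi_i\|/\Xi\quad\text{whenever }\ell(j)<\ell(i).
\]
Let $R$ be the sum of the terms of \eqref{eq:pi} with $j\ne i$ and $\ell(j)\ge\ell(i)$. Since $i$ is
not a descendant of any such $j$, the sum $R$ does not depend on $z_i$. By \eqref{eq:sb}, with
probability at least $3/4$,
\[
|\pi_i(g_i'(z_i))+R\lambda_ig_i''(z_i)|\ge\|\pi_i\|/\Theta .
\]
If \eqref{eq:good} also holds, then $R$ plus the $i$-th term has modulus at least
$\|\pi_i\|/\Theta^2$. The terms of lower level contribute at most
$m\Theta\|\pi_i\|/\Xi=\|\pi_i\|/(2\Theta^2)$. Thus
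\[
\Prob\bigl(|\ip{\pi}{\varphi(x)}|\ge c_0\bigr)\ge\frac12,\qquad
c_0:=\frac{\Xi^{-L}}{2\sqrt m\,\Theta^2}=(mb)^{-O(L^2)}.
\]

\emph{Step 4. Condition (R2).} The sets $\{y\in\R^{3m}:|\ip{\pi}{y}|\ge c_0\}$ are unions of two
half-spaces, so they form a class of VC dimension $O(m)$. By Theorem \ref{thm:net}, with probability
at least $1-\delta/2$, each such set with $\|\pi\|=1$ contains some $\varphi(x_k)$. Then
$\|\Phi^T\pi\|\ge c_0$ for all unit vectors $\pi$.
\end{proof}

\subsection{Approximation of the sources}

Let the network satisfy (B1) and (B2), and let the sample be $\kappa$-regular with
$\kappa\ge(2mb^2)^L$. Put $\K=mNb\kappa/\delta$. In this section $X\lesssim Y$ means
$X\le\K^{O(1)}Y$, and $O_*(\eta)$ is a quantity of norm $\lesssim\eta$. Since $(CD)^L=0$, the norms
of $T$, $J$, $\Lambda^{\pm1}$, $H^{\pm1}$, $\lambda_i^{\pm1}$, $n$, $p_i$ and $q_i$ are all
$\lesssim1$ at the sample points.

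\begin{thm}\label{thm:robust}
There is an absolute constant $c$ with the following property. Suppose that the gradients and
Hessians are known up to an error $\eta$, with $0<\eta\le\K^{-c}$. Then, with probability at least
$1-\delta$, Algorithm \ref{alg:source} returns exactly one vector for each source $s$, and this
vector is within $\K^c\eta$ of $\pm a_s/\|a_s\|$.
\end{thm}

\begin{proof}
We write $E_k,M_k$ for the exact maps and $\hat E_k,\hat M_k$ for the computed ones. They differ by
$O_*(\eta)$. The matrix $Y_k$ is built from $\hat E_k$, so
\begin{equation}\label{eq:Y}
\|Y_k\|\le1,\qquad\|\hat E_kY_k\|\le\eta,\qquad
\|Y_k^{-1}\gamma\|^2=\|\gamma\|^2+\eta^{-2}\|\hat E_k\gamma\|^2 .
\end{equation}

\emph{Step 1. Sources pass the test.} By \eqref{eq:Y}, $\|E_kY_k\|\lesssim\eta$. So
\eqref{eq:almost} gives
\begin{equation}\label{eq:step1}
M_k(Y_ky)\,a_s\in\R a_s+O_*(\eta\|y\|).
\end{equation}
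Hence $\rho(v)\lesssim\eta$ for every unit vector $v$ within $O_*(\eta)$ of $\pm a_s/\|a_s\|$. Such
a vector passes the test if $c$ is large.

\emph{Step 2. Only vectors near a source pass.} By (R2), the vectors in \eqref{eq:rep} can be chosen
with $\|\gamma^{(i)}\|\lesssim1$. Then $\|\hat E_k\gamma^{(i)}\|\lesssim\eta$, and \eqref{eq:Y} shows
that $y^{(i)}=Y_k^{-1}\gamma^{(i)}$ has norm $\lesssim1$.

Let $\rho(v)\le\sqrt\eta$. As $v=\sum_i\ip{t_i}{v}v_i$, some $i$ has $|\ip{t_i}{v}|\gtrsim1$.
Testing with $y^{(i)}$ gives $\|(I-v\otimes v)v_i(x_k)\|\lesssim\sqrt\eta$. Also
$\|v_i\|\ge1/\|t_i\|\gtrsim1$. Using both values of $k$, we find $i,j$ and a scalar $\alpha$ with
$|\alpha|^{\pm1}\lesssim1$ such that
\[
v=\pm\frac{v_i(x_0)}{\|v_i(x_0)\|}+O_*(\sqrt\eta),\qquad
v_i(x_0)=\alpha\,v_j(x_1)+O_*(\sqrt\eta).
\]
Compare coefficients in the basis $a_1,\dots,a_m$, which costs a factor $\|A^{-1}\|\le b$. For large
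$c$, the coefficient of $a_{\max(i,j)}$ forces $i=j$ and $\alpha=1+O_*(\sqrt\eta)$. If $i$ had a last
parent $l$, the coefficient of $a_l$ would give $1/(b\kappa)\lesssim\sqrt\eta$, by (B1) and (R3).
This is false for large $c$. So $v$ is within $O_*(\sqrt\eta)$ of a normalized source weight, up to
sign.

\emph{Step 3. Each source gives an isolated eigenvalue.} Take $k=0$ and evaluate at $x_0$. Let $W$
have columns $y^{(1)},\dots,y^{(m)}$, and put $\sigma=1/\|W\|\gtrsim1$. We may realize the Gaussian
vector as $\omega=\omega'+\sigma W\xi$, where $\xi\sim N(0,I_m)$ and
$\omega'\sim N(0,I-\sigma^2WW^T)$ are independent. With probability at least $1-\delta/2$ we have
$\|\omega\|\lesssim1$. By \eqref{eq:rep} and $Jt_i=e_i$,
\[
S:=J\,Q(Y_0\omega)^\circ J^T=S'+\sigma\diag(\xi),
\]
where the symmetric matrix $S'$ depends only on $\omega'$. Moreover,
$M_0(Y_0\omega)=J^T(\Lambda S)J^{-T}$.

Fix a source $s$. Since $a_s=J^Te_s$, \eqref{eq:step1} shows that the off-diagonal entries in column
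$s$ of $S$ are $O_*(\eta)$. By symmetry, so are those in row $s$. Let the subscript $\flat$ denote
deletion of row and column $s$, and put $\nu=\mu_sS_{ss}$. Then
\begin{equation}\label{eq:block}
J^{-T}\hat M_0(Y_0\omega)J^T=(\nu\oplus\Lambda_\flat S_\flat)+O_*(\eta),\qquad
\Lambda_\flat S_\flat-\nu I=\Lambda_\flat(S_\flat-\nu\Lambda_\flat^{-1}).
\end{equation}
Conditionally on $\omega'$ and $\xi_s$, the matrix $S_\flat-\nu\Lambda_\flat^{-1}$ is a fixed
symmetric matrix plus $\sigma\diag(\xi_j)_{j\ne s}$. By Theorem \ref{thm:wegner}, there is
$1\le R\lesssim1$ such that $\|(\Lambda_\flat S_\flat-\nu I)^{-1}\|\le R$ with probability at least
$1-\delta/(2m)$. We assume this for all sources.

The closed disc of radius $1/(2R)$ around $\nu$ contains no eigenvalue of $\Lambda_\flat S_\flat$.
On its boundary, the resolvent of $\nu\oplus\Lambda_\flat S_\flat$ has norm at most $2R$. By the
Neumann series, the perturbation in \eqref{eq:block} changes the Riesz projection $e_s\otimes e_s$
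of this disc by $O_*(\eta)$. Hence $\hat M_0(Y_0\omega)$ has exactly one eigenvalue in the disc,
counted with multiplicity. It is real, because the disc is invariant under conjugation. Its unit
eigenvector is within $O_*(\eta)$ of $\pm a_s/\|a_s\|$ and is returned, by Step 1.

Finally, by Step 2 every returned vector is within $O_*(\sqrt\eta)$ of some $\pm a_s/\|a_s\|$. Its
eigenvalue is then within $O_*(\sqrt\eta)$ of the corresponding $\nu$, and so lies in the disc.
Therefore nothing else is returned.
\end{proof}

\subsection{Approximation of all weights}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
We allow a failure probability $\delta/(L+2)$ in Lemma \ref{lem:red}, in Proposition
\ref{prop:kappa}, and in each of the $L$ rounds. Applied to $f_\Omega$, the first two results give
$N=O(m+\log(1/\delta))$ and $\K=(db/\delta)^{O(L^2)}$. We may assume $\K\ge d$.

The finite differences for Algorithm \ref{alg:weights} take $O(Nm^2+dm)$ evaluations. By the chain
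rule and induction on the level, the derivatives of $f$ of orders one to three are bounded by
$(mb)^{O(L)}$. With step $\varepsilon/K$ and noise $(\varepsilon/K)^3$, all data therefore have error
at most $\eta_1=\K^{O(1)}\varepsilon/K$. This includes the approximation $\hat u$ of
$\nabla f(x_0)$.

Suppose that round $\ell$ receives data within $\eta_\ell$ of the exact data of the remaining
network. By Lemma \ref{lem:peel}, this network satisfies (B1) and (B2) with the same constant, and
its sample is $\kappa$-regular. Theorem \ref{thm:robust} gives its normalized source weights up to
$O_*(\eta_\ell)$. By (B1), the matrix of these vectors has smallest singular value $\gtrsim1$. So
their Gram--Schmidt basis is also obtained up to $O_*(\eta_\ell)$, and the computed basis of the
complement is within $O_*(\eta_\ell)$ of some orthonormal basis $U$ of the exact complement. Lemma
\ref{lem:peel} holds for any such $U$. We can thus run the next round with
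$\eta_{\ell+1}=\K^{O(1)}\eta_\ell$. After $L$ rounds, the computed basis is within $\K^{O(L)}\eta_1$
of an orthonormal basis in which the input matrix is lower triangular.

It remains to see that the last step loses only a factor $\K^{O(1)}$. The leading principal blocks
of $T_k\Delta_kT_k^T$ are products of the leading blocks of the three factors, so their inverses have
norm $\lesssim1$. The nontrivial part of column $j$ of $T_k$ is the first column of the Schur
complement of the leading $(j-1)\times(j-1)$ block, divided by its first entry $(\Delta_k)_{jj}$.
Hence an error $\eta\le\K^{-O(1)}$ in the data changes $T_k$ by $O_*(\eta)$. The other matrices to be
inverted are $T_0$, $\Omega^TH\Omega$ and $D_1$. Their inverses have norm $\lesssim1$, the last one
by \eqref{eq:D1}. The rows to be normalized have length $\gtrsim1$.

The total error is therefore at most $\K^{O(L)}\varepsilon/K$. A suitable
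$K=\K^{O(L)}=(db/\delta)^{O(L^3)}$ gives \eqref{eq:err} and ensures all the smallness conditions used
on the way.
\end{proof}

\section{Recovering the activation functions}\label{sec:act}

Let $f$ be in the normal form \eqref{eq:nf} on $\R^d$. For $\xi\in\R^m$, let $\zeta(\xi)$ be the
solution of $\zeta=\xi+Cg(\zeta)$. Then $\zeta(\xi)=z(x_0+A^+\xi)$, and we can evaluate
\begin{equation}\label{eq:F}
F(\xi):=\sum_{i=1}^m g_i(\zeta_i(\xi))=f(x_0+A^+\xi)-f(x_0)-\ip{\nabla f(x_0)}{A^+\xi}.
\end{equation}
Note that $F(0)=0$ and $\nabla F(0)=0$. For $C=0$ one has $g_i(t)=F(te_i)$, which is the formula
used in \cite{FVD}. In general the descendants of neuron $i$ respond as well. We silence them by
subtracting a guess $y$ of the signal they receive.

\begin{lem}\label{lem:curve}
For all $t,y\in\R$ and all $i$,
\[
F(te_i-yc_i)=g_i(t)+F\bigl((g_i(t)-y)\,c_i\bigr).
\]
\end{lem}

\begin{proof}
The vector $c_i$ is supported on indices greater than $i$. For both arguments of $F$, the neurons
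$j<i$ have $\zeta_j=0$. On the left $\zeta_i=t$, and on the right $\zeta_i=0$. In both cases the
neurons $k>i$ solve the same system
$\zeta_k=(g_i(t)-y)c_{ki}+\sum_{i<j<k}c_{kj}g_j(\zeta_j)$.
\end{proof}

The last term is quadratic in the error of the guess, so one correction per node is enough.

\begin{algorithm}\label{alg:act}
\leavevmode
\begin{itemize}
\item Define $\hat F$ by the right side of \eqref{eq:F}, using $\hat A$, $\hat u$ and the noisy
values of $f$. Put $h=\sqrt\varepsilon$.
\item For each $i$, start from $y_0=0$ and compute $y_k=\hat F(khe_i-y_{k-1}\hat c_i)$ for
$k=1,\dots,\lceil3M/h\rceil$. Proceed symmetrically for negative $k$.
\item Let $\hat g_i$ be the piecewise linear interpolant of the points $(kh,y_k)$, extended by
constants.
\item Define $\hat f$ by \eqref{eq:nf}, using $\hat A,\hat C,\hat u,\hat g_i$ and the measured value
of $f(x_0)$.
\end{itemize}
\end{algorithm}

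\begin{proof}[Proof of Theorem \ref{thm:main}(iii)]
Here $\lesssim$ hides factors $(mM)^{O(1)}$. The maps $\zeta$ and $F$ have Lipschitz constants
$\lesssim1$, and $|F(\xi)|\lesssim\|\xi\|^2$. Also $\|\hat A^+\|\le2M$ and
$A\hat A^+=I+(A-\hat A)\hat A^+$. Up to the errors in $\hat u$ and in the values of $f$, the number
$\hat F(\xi)$ equals $F(A\hat A^+\xi)$. Hence $|\hat F(\xi)-F(\xi)|\lesssim(1+\|\xi\|)\varepsilon$.

Suppose that $|y_{k-1}-g_i((k-1)h)|\le h$, as is the case for $k=1$. Then
$|y_{k-1}-g_i(kh)|\le(M+1)h$, and the next query point has norm $\lesssim1$. Lemma \ref{lem:curve}
gives
\[
|y_k-g_i(kh)|\lesssim h^2+\varepsilon=2\varepsilon ,
\]
with a constant independent of $k$. This error is again at most $h$, because
$\varepsilon\le(mM)^{-O(1)}$. So the bound holds at all nodes. Interpolation adds at most $Mh^2$,
and therefore $|\hat g_i-g_i|\lesssim\varepsilon$ on $[-3M,3M]$.

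Now fix $x\in B_1^d$ and put $\xi=A(x-x_0)$. Then $|\zeta_i(\xi)|\le2M$. Let $\hat z$ be the vector
of neuron inputs of $\hat f$ at $x$. We have $\hat z=\zeta(\xi+\Delta)$ with
\[
\Delta_i=\ip{\hat a_i-a_i}{x-x_0}
+\sum_{j<i}\bigl(\hat c_{ij}\hat g_j(\hat z_j)-c_{ij}g_j(\hat z_j)\bigr).
\]
If $|\hat z_j|\le3M$ for all $j<i$, then $|\Delta_1|,\dots,|\Delta_i|\lesssim\varepsilon$, with a
constant independent of $i$. As $\zeta_i$ depends only on the first $i$ coordinates, we get
$|\hat z_i-\zeta_i(\xi)|\lesssim\varepsilon$, and so $|\hat z_i|\le3M$. By induction this holds for
all $i$. Thus $|\hat g_i(\hat z_i)-g_i(\zeta_i(\xi))|\lesssim\varepsilon$. Summing over $i$ and
adding the error in the affine part proves the claim.
\end{proof}

\section{Uniqueness and the three exceptional activations}

\begin{proof}[Proof of Theorem \ref{thm:unique}(i)]
Mark the second network by tildes. By Lemma \ref{lem:struct} and Proposition \ref{prop:reg}, applied
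on the span of the $a_i$, the Hessian of $f$ has rank $m$ at some point. Its range lies in the span
of the $a_i$ and also in the span of the $\tilde a_i$. Hence the second network has exactly $m$
neurons, its input weights are independent, and the two spans agree. After restricting to this span
we may assume $d=m$.

Take a regular sample for the first network. The maps \eqref{eq:QEM} are the same for both networks.
Theorem \ref{thm:source}(i) does not require regularity, so it applies to the second network and
shows that $\tilde a_1$ is a common eigenvector. By Theorem \ref{thm:source}(ii), applied to the
first network, $\tilde a_1$ is parallel to $a_s$ for some source $s$.

Delete these two sources by Lemma \ref{lem:peel}, with the same $U$. The two smaller networks again
have equal gradients and Hessians on their samples, and the first sample is still regular. This is
all that the argument used, so we can repeat it. We obtain a numbering of the first network, with
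parents before children, and an orthonormal basis in which both $A$ and $\tilde A$ are lower
triangular. By Lemma \ref{lem:ldl}, the two normal forms at $x_0$ have the same weights. By
\eqref{eq:F}, they have the same function $F$.

Let $g_i,\tilde g_i$ now be the activations of these normal forms. Lemma \ref{lem:curve} for the
second network gives $F(te_i-\tilde g_i(t)c_i)=\tilde g_i(t)$. By the same lemma for the first
network, the difference $\chi=\tilde g_i-g_i$ satisfies
\[
\chi(t)=F(-\chi(t)\,c_i).
\]
Since $F(0)=0$ and $\nabla F(0)=0$, zero is an isolated solution of $y=F(-yc_i)$. The function
$\chi$ is continuous and $\chi(0)=0$, so $\chi\equiv0$. Both networks are therefore equivalent to the
same normal form.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unique}(ii)]
For analytic $g$, condition (A3) fails exactly when $1,g',(g')^2,g''$ are linearly dependent. A
relation without $g''$ forces $g'$ to be constant. Otherwise $y=g'$ is a nonconstant solution, on
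all of $\R$, of a Riccati equation
\[
y'=\theta_0+\theta_1y+\theta_2y^2 .
\]
If $\theta_2=0$, then $y$ is affine, or an exponential plus a constant. If $\theta_2\ne0$, then $y$
blows up in finite forward or backward time, unless the right side has two distinct real roots and
$y$ lies between them. In that case $y$ is a shifted and rescaled logistic function. Integration
gives the three families, and each of them does satisfy such an equation.

Finally, with $s(t)=\log(1+e^t)$ and $(x,y)\in\R^2$,
\begin{align*}
x^2+y^2&=\tfrac12(x+y)^2+\tfrac12(x-y)^2,\\
e^{x}+e^{y}&=\exp\bigl(x+s(y-x)\bigr),\\
s(x)+s\bigl(y-s(x)\bigr)&=s(y)+s\bigl(x-s(y)\bigr).
\end{align*}
Both sides of the last identity equal $\log(1+e^x+e^y)$. Each of the six expressions is a network
with two neurons that satisfies (A1) and (A2). In each line, the first neuron input on the right is
not an affine function of either neuron input on the left. So the two sides are not equivalent.
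\end{proof}

\section{Appendix}

We state the two probabilistic results used in Section \ref{sec:stab}. The first is the case
$\epsilon=1/2$ of the $\epsilon$-net theorem.

\begin{thm}[Haussler and Welzl \cite{HW}; see also \cite{BEHW}]\label{thm:net}
There is an absolute constant $c$ with the following property. Let $\mathcal C$ be a well-behaved
class of Borel sets, in the sense of \cite{BEHW}, with VC dimension at most $V$. Draw
$N\ge c\,(V+\log(1/\delta))$ independent points from a probability measure. With probability at least
$1-\delta$, every set in $\mathcal C$ of measure at least $1/2$ contains one of them.
\end{thm}

The measurability condition holds for the semialgebraic family in Proposition \ref{prop:kappa}.

\begin{thm}[Wegner's estimate \cite{Weg}]\label{thm:wegner}
Let $S$ be a real symmetric $k\times k$ matrix. Let $\xi_1,\dots,\xi_k$ be independent real random
variables with densities bounded by $\varrho$. The probability that $S+\diag(\xi)$ has an eigenvalue
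in $[-t,t]$ is at most $2\pi k\varrho\,t$.
\end{thm}

\end{document}
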